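\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Fq}{\mathbf{F}_q}
\newcommand{\opt}{\operatorname{opt}}

\begin{document}

\title{Optimality of Packetized Network Coding\\ Without Flows or Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haeupler, Kim and M\'edard showed that packetized random linear network coding (PNC) and two finite-memory variants give every node, with high probability, as much information as any protocol with the same memory could. The field must be large enough, and the communication schedule must be independent of the coding coefficients.

We give a short proof of this theorem that uses no flows, no cuts and no reduction to memoryless networks. When the coefficients are treated as indeterminates, each new packet or buffer either adds its full size to the rank or loses nothing of its inputs. One induction turns this fact into a direct comparison with every other protocol, and the Schwartz--Zippel lemma returns to the finite field.

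For $k$ messages, $T$ events and field size $q$, the probability that some node is ever suboptimal is at most $kT^2/q$. For PNC on $n$ nodes it is also at most $n^2k^3/q$, whatever the length of the schedule. Thus coefficients of $O(\log n)$ bits suffice when $k$ and, for the finite-memory variants, $T$ are polynomial in $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear codes achieve the multicast capacity of a network \cite{acly,lyc}, and over a large field they may be chosen at random \cite{km,ho}. In packet networks this idea takes the form of the PNC protocol \cite{chou,lun08}: a node stores what it hears and transmits random linear combinations of what it has stored. Two variants, the $\mu$-accumulator \cite{lun06} and the $\mu$-recombinator \cite{hm}, store only $\mu$ packets per node. After earlier work on unlimited buffers \cite{wu,mhl}, Haeupler, Kim and M\'edard \cite[Theorem IV.7]{hkm} established that all three protocols are exactly optimal. If the field is large and the schedule does not depend on the coefficients, then with high probability each node learns as much as it could under any protocol with the same memory.

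Their proof builds a memoryless circuit for each protocol, checks that the circuit simulates the protocol, and reroutes flows to identify its min-cut with that of an information flow graph. A cut-set bound then limits the competing protocols, and the multicast theorem of \cite{ho} shows that the random code meets the bound. The other arguments we know for results of this kind also pass through the min-cut. One can obtain disjoint paths from Menger's theorem and carry independent vectors along them \cite{jaggi,gf}. The recent analysis of optimal broadcast time in \cite{egp} likewise combines a cut-set bound with the construction of \cite{jaggi}.

We compare the random code with its competitor directly. An arbitrary protocol obeys two trivial inequalities: a new packet or buffer contributes no more than its size, and no more than the data it was computed from. With indeterminate coefficients, network coding always meets one of the two with equality (Lemma~\ref{lem:step}). By induction, no protocol does better on any set of packets and buffers (Lemma~\ref{lem:compare}). These two lemmas and the Schwartz--Zippel lemma are the whole proof, and they treat the three protocols together.

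The closest earlier argument is the linear-algebraic proof of the max-flow min-cut theorem for acyclic graphs by Zeng, Cadambe and M\'edard \cite[Sections 2.1 and 5]{zcm}. They delete the last edge of a destination set or replace it by its parent edges, and our induction passes to the same two sets. Their benchmark is the min-cut, and their edges have unit capacity and freely chosen coefficients. We put the competing protocol in place of the cut, which removes both the analysis of minimum cuts and the separate converse. We also handle a whole buffer in one step. This covers the accumulator, which cannot choose the coefficient of a stored packet and so cannot simply imitate routing.

Several other ingredients are known. Indeterminate coefficients and random evaluation come from \cite{km,ho}. For a single packet, Lemma~\ref{lem:step} is the rank formula for a principal extension of a matroid \cite[Section 7.2]{oxley}. Our measure of information, the logarithm of the number of possible values, is the one used for dispersion in \cite{rg}.

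Section~\ref{sec:review} recalls the protocols and Section~\ref{sec:model} sets up the model. The theorem is proved in Sections~\ref{sec:symbolic} and~\ref{sec:proofs}. Section~\ref{sec:more} recovers its formulation in terms of routing and discusses the field size. Section~\ref{sec:conclusion} concludes.

\section{Network Coding Review}\label{sec:review}

\subsection{The Algebraic Setting}

There are $k$ messages $m_1,\dots,m_k\in\Fq^l$, and we put $Q=q^l$. A coded packet consists of a \emph{header} $y\in\Fq^k$ and the payload $\sum_i y_im_i$. Message $m_i$ enters the network with the $i$th unit vector as its header. A linear protocol is therefore described by what it does to headers. A node whose headers have rank $k$ can decode all messages.

Apart from elementary linear algebra, we use one result.

\begin{lemma}[Schwartz--Zippel \cite{schwartz,zippel}]\label{lem:sz}
A nonzero polynomial over $\Fq$ of total degree at most $d$ vanishes at a uniformly random point with probability at most $d/q$.
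\end{lemma}

\subsection{PNC and its Finite-Memory Variants}\label{sec:protocols}

Below, every coefficient $\alpha$ is a fresh, independent and uniform element of $\Fq$. In all three protocols, a node with buffer $B$ transmits $\sum_{p\in B}\alpha_p\,p$, which is a uniform vector in the span of $B$. The protocols differ in how they react when a list $A$ of packets arrives.
\begin{itemize}
\item \emph{PNC} appends $A$ to $B$. Here we set $\mu=\infty$.
\item The \emph{$\mu$-recombinator} replaces $B$ by the $\mu$ vectors $\sum_{p\in B\cup A}\alpha_{i,p}\,p$, for $i=1,\dots,\mu$.
\item The \emph{$\mu$-accumulator} replaces $B=(b_1,\dots,b_\mu)$ by the $\mu$ vectors $b_i+\sum_{p\in A}\alpha_{i,p}\,p$.
\end{itemize}
A PNC buffer starts empty, and a finite buffer starts with $\mu$ zero vectors.

\section{Network Model: Registers}\label{sec:model}

We use the model of \cite{hkm}. A \emph{schedule} on $n$ nodes is a sequence of $T$ events in causal order. In each event one node either sends a packet or receives some packets. A sent packet may reach any set of nodes, with any delays, or be lost. Generating a message counts as receiving it, and the same message may be generated at several nodes and times.

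The schedule may be random or adversarial, but it must be independent of the coding coefficients. We condition on it and regard it as fixed. We allow receptions of no packets. This covers the version of the recombinator in \cite{hkm}, which also recombines after each transmission.

It is convenient to give a name to each piece of data that the schedule creates.

\begin{definition}[Registers]
Registers $1,\dots,k$ hold the messages and have size $1$. The $t$th event creates register $j=k+t$, with a \emph{size} $c_j$ and a set $P_j$ of earlier registers as its \emph{inputs}.
\begin{itemize}
\item For a transmission, $j$ holds the packet, $c_j=1$, and the input is the sender's current buffer register.
\item For a reception, $j$ holds the node's new buffer, $c_j=\mu$, and the inputs are its previous buffer register and the registers of the arriving packets or messages.
\end{itemize}
Before its first reception, a node has no buffer register, and this input is omitted.
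\end{definition}

\begin{definition}[Protocols and information]
A \emph{protocol with memory $\mu$} assigns a content $X_j$ to each register. For $j\le k$ we have $X_j=m_j$. For $j>k$, the content $X_j$ is an arbitrary function of $(X_i)_{i\in P_j}$ that takes at most $Q^{c_j}$ values. The \emph{information} in a set $S$ of registers is
\[
h(S)=\log_Q\bigl|\{\text{values of }(X_j)_{j\in S}\}\bigr|,
\]
where the messages range over all of $(\Fq^l)^k$. We write $\opt(S)$ for the maximum of $h(S)$ over all protocols with memory $\mu$.
\end{definition}

The protocol attaining $\opt(S)$ may be nonlinear, may know the entire schedule, and may be tailored to $S$. It would gain nothing by rewriting a buffer between receptions, since the rewriting can be postponed. A randomized protocol becomes a protocol in our sense once its random bits are fixed. Entropy is at most the logarithm of the number of values, so $\opt(S)\log Q$ also bounds the Shannon information that $S$ can carry about the messages.

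As in \cite{hkm}, sizes are counted in packets and headers are not charged. Indeed, once the coefficients are fixed, the headers are constants. So each protocol of Section~\ref{sec:protocols} is a protocol with memory $\mu$. If $\rho(S)$ denotes the rank of its headers in $S$, then its payloads in $S$ take exactly $Q^{\rho(S)}$ values. Thus $\rho(S)$ is the information it delivers, and
\begin{equation}\label{eq:easy}
\rho(S)\le\opt(S).
\end{equation}

We say that a node \emph{holds} its current buffer register. One could instead use the inputs $P_j$ of each event, which is what a vertex of the information flow graph in \cite{hkm} sees, or all packets that the node has received so far. Each convention gives at most $T$ nonempty sets, and Theorem~\ref{thm:main} applies to each.

\section{Our Results}\label{sec:results}

\subsection{General Approach}

We run the coding protocol with indeterminates in place of random coefficients and obtain a rank function $r$. We show that $\opt(S)\le r(S)$ for every set $S$ of registers. It is essential to treat all sets, including those that mix different nodes and times, because this makes the induction close. Probability enters only at the end, and only for the sets we are interested in.

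\subsection{Protocols and their Symbolic Executions}\label{sec:symbolic}

\begin{definition}[Symbolic execution]
Run one of the three protocols with each coefficient replaced by its own indeterminate. The headers become vectors of polynomials. We view them in $K^k$, where $K$ is the field of rational functions over $\Fq$ in these indeterminates. Let $r(S)$ be the rank over $K$ of the headers in the registers of $S$.
\end{definition}

Evaluating the symbolic execution at a uniformly random point gives the actual execution. The next lemma says that a new register either adds its full size or is as good as its inputs.

\begin{lemma}\label{lem:step}
Let $j>k$ and $R\subseteq\{1,\dots,j-1\}$. Then $r(R\cup\{j\})$ equals $r(R)+c_j$ or $r(R\cup P_j)$.
\end{lemma}
\begin{IEEEproof}
Let $W$ be the span of the headers in $R\cup\{j\}$. The headers in $j$ are combinations of those in $P_j$. So the second alternative holds as soon as $W$ contains all headers in $P_j$. For a PNC buffer this is immediate. Every other register consists of $c_j$ headers
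\begin{equation}\label{eq:form}
y_i=b_i+\sum_{p\in I}\alpha_{i,p}\,p .
\end{equation}
For a transmission or a recombinator, $b_i=0$ and $I$ lists all headers in $P_j$. For an accumulator, the $b_i$ form the old buffer and $I$ lists the arriving headers.

Suppose the first alternative fails. Then some $y_i$ can be dropped without changing $W$. The remaining headers do not involve the indeterminates $\alpha_{i,p}$, $p\in I$. By Gaussian elimination, $W$ is the common kernel of linear forms $\lambda$ that do not involve them either. Each such form satisfies
\[
0=\lambda(y_i)=\lambda(b_i)+\sum_{p\in I}\alpha_{i,p}\,\lambda(p),
\]
and comparing coefficients gives $\lambda(p)=0$ for all $p\in I$. Hence $W$ contains $I$. By \eqref{eq:form} it also contains $b_1,\dots,b_{c_j}$, and so it contains all headers in $P_j$.
\end{IEEEproof}

\subsection{Comparison and Optimality Proofs}\label{sec:proofs}

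\begin{lemma}\label{lem:compare}
Every protocol with memory $\mu$ satisfies $h(S)\le r(S)$ for every set $S$ of registers.
\end{lemma}
\begin{IEEEproof}
We use induction on the last register of $S$. If $S$ contains only message registers, both sides equal $|S|$. Otherwise write $S=R\cup\{j\}$, where $j>k$ is last. The content $X_j$ takes at most $Q^{c_j}$ values and is a function of the contents of $P_j$. Together with the induction hypothesis for $R$ and for $R\cup P_j$, this gives
\begin{align*}
h(S)&\le h(R)+c_j\le r(R)+c_j,\\
h(S)&\le h(R\cup P_j)\le r(R\cup P_j).
\end{align*}
By Lemma~\ref{lem:step}, one of the right-hand sides is $r(S)$.
\end{IEEEproof}

\medskip

The theorem of Haeupler, Kim and M\'edard follows.

\begin{theorem}\label{thm:main}
Consider a schedule with $k$ messages and $T$ events that is independent of the coding coefficients. Run PNC with $\mu=\infty$, or the $\mu$-recombinator or $\mu$-accumulator with $1\le\mu<\infty$. For each set $S$ of registers,
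\[
\Pr[\rho(S)=\opt(S)]\ge 1-kT/q .
\]
In particular, with probability at least $1-kT^2/q$, every node at every time holds exactly the maximum amount of information that any protocol with memory $\mu$ could have brought to it.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:easy} and Lemma~\ref{lem:compare}, we always have $\rho(S)\le\opt(S)\le r(S)$. The symbolic headers in $S$ have a nonzero minor of order $r(S)\le k$. Each event raises the largest degree of a header entry by at most one, so this minor has degree at most $kT$. By Lemma~\ref{lem:sz} it remains nonzero after evaluation with probability at least $1-kT/q$, and then $\rho(S)\ge r(S)$. The last claim is a union bound over the at most $T$ sets that nodes hold.
\end{IEEEproof}

\subsection{Routing in Hindsight and the Field Size}\label{sec:more}

Theorem~\ref{thm:main} does not depend on anything in this subsection. We first show that the optimum can be attained by routing, which is how \cite{hkm} describes the stopping time. A standard exchange argument suffices.

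\begin{proposition}\label{prop:route}
For each set $S$, some protocol with memory $\mu$ that only stores and forwards uncoded messages brings $r(S)$ distinct messages to $S$. Hence $\opt(S)=r(S)$ is the largest number of messages that can be routed to $S$.
\end{proposition}
\begin{IEEEproof}
Place tokens on $r(S)$ independent symbolic headers in $S$. Process the registers $j=k+T,\dots,k+1$ in turn. The headers in $j$ lie in the span of those in $P_j$. By the Steinitz exchange lemma, the tokens in $j$ can therefore be moved to headers in $P_j$ so that the headers carrying tokens remain independent.

All tokens that ever visit $j$ are there when $j$ is processed, so there are at most $c_j$ of them. At the end the tokens lie in distinct message registers. Forward each of these messages along the reverse of its token's path. The last claim follows from Lemma~\ref{lem:compare}.
\end{IEEEproof}

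\medskip

So, on the event in Theorem~\ref{thm:main}, each node can decode at exactly the first time at which all $k$ messages could have been routed to it alone within the memory limit.

Theorem~\ref{thm:main} gives failure probability $\epsilon$ once $q\ge kT^2/\epsilon$. If $k$ and $T$ are polynomial in $n$, this is the guarantee stated in \cite[Lemma IV.5]{hkm}: any inverse polynomial failure probability with $\log q=\Theta(\log n)$. For PNC, the assumption on $T$ can be removed.

\begin{theorem}\label{thm:long}
Run PNC with $k$ messages on $n$ nodes, on a schedule of any length that is independent of the coding coefficients. With probability at least $1-n^2k^3/q$, every buffer register $j$ satisfies $\rho(\{j\})=\opt(\{j\})$.
\end{theorem}
\begin{IEEEproof}
The distribution of a sent packet depends only on the span of the buffer. We may therefore let each node examine arriving packets one at a time and keep only those that enlarge its span. Do the same, over $K$, in the symbolic execution. Each new buffer still spans its inputs, so Lemmas~\ref{lem:step} and~\ref{lem:compare} hold with the same proofs.

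The symbolic execution keeps at most $nk$ arrivals in total. Each is a message or a combination of arrivals kept earlier, so its entries have degree at most $nk$. For each kept arrival, choose a nonzero maximal minor of the resulting buffer. The product of these minors has degree at most $n^2k^3$, so it is nonzero at the random point with probability at least $1-n^2k^3/q$.

In that case every symbolic buffer evaluates to a list of independent vectors. By induction over the arrivals, the actual execution then keeps the same packets as the symbolic one. Indeed, a packet kept symbolically is independent of the buffer after evaluation. A packet discarded symbolically lies in the span of the evaluated buffer, since evaluation cannot increase rank. Hence $\rho=r$ on all buffers, and $\rho\le\opt\le r$ finishes the proof.
\end{IEEEproof}

\medskip

The remaining assumptions cannot be dropped, even for $n=2$, so they are implicit in \cite{hkm} as well.

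For PNC, $q$ must grow with $k$. Let one node generate $m_1,\dots,m_k$ in turn and send one packet to the other node after each. Routing delivers all messages. The headers received under PNC form a triangular matrix with independent uniform diagonal entries, so they have rank $k$ with probability $(1-1/q)^k$.

With finite memory, $q$ must grow with $T$. Let $k=\mu=1$, and let one node generate the message. In each round both nodes send, and then both receive. Routing keeps the message forever. Under the recombinator, both buffers become zero in any given round with probability at least $q^{-2}$. Under the accumulator, two nonzero buffers both become zero with probability at least $(2q)^{-2}$, and if exactly one is nonzero, then both are nonzero after the round with probability at least $1/4$. Once both are zero they stay zero. So in either protocol the message survives $2t$ rounds with probability at most $(1-1/(16q^2))^t$, and $\log q=\Omega(\log T)$ is necessary.

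\section{Conclusion}\label{sec:conclusion}

On a schedule that is independent of the coefficients, the optimality of PNC and its finite-memory variants rests on one local fact. Every register written with indeterminate coefficients either adds its full size to the rank or preserves the span of its inputs. No protocol can do better in a single step, and induction over sets of registers extends this to the whole schedule. Since the argument examines one register at a time, Theorem~\ref{thm:main} also holds when nodes have different buffer sizes or follow different ones of the three rules. We have not tried to optimize the polynomials in the failure bounds.

\end{document}
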